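# On the Equivalence of Saturation, Generalization, and Kernel Regularization in Quantum Circuit Learning with Unitary Encodings

Claude

*Autonomous unpublished manuscript*

Simulations of quantum circuit learning suggest that expressibility and generalization error stop growing together as the circuit deepens, and that unitarity acts as a regularizer. This article proves versions of both statements. The model has one input state, a noiseless hardware-efficient ansatz with clean spare qubits, and one readout qubit. Call an encoding *unitary* if it applies an input-dependent circuit of $s$ gates to a product of at most $s$ possibly mixed qubits. For such encodings, every circuit of every depth is matched to accuracy $\varepsilon$ on $N$ inputs by an ansatz with $N\,\mathrm{poly}(s,\log N,1/\varepsilon)$ angles, whatever the ranks of the states. Consequently, the number of angles at which the hypothesis set saturates equals the number of samples at which unlimited depth stops overfitting, up to $\mathrm{poly}(s,1/\varepsilon)$ factors and constant-factor changes of $\varepsilon$. If quantum-secure pseudorandom generators exist, this fails for encodings that discard qubits. For every encoding, the same sample size also equals the squared norm needed to approximate all hypotheses with one explicit kernel, up to $\mathrm{poly}(1/\varepsilon)$ factors and polynomial changes of $\varepsilon$. For product encodings, noisy or not, this kernel can be estimated classically. For them, distribution-free learnability of the unlimited-depth model from polynomially many samples implies classical learnability in polynomial time.

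CCS Concepts: • **Theory of computation** → **Quantum complexity theory**; **Sample complexity and generalization bounds**

Additional Key Words and Phrases: Saturation, overfitting, Helstrom measurement, kernel methods

## 1 INTRODUCTION

### 1.1 Background

Quantum circuit learning (QCL) encodes an input in a quantum state, applies a trainable circuit, and predicts with an expectation value. Mitarai et al. [2] suggested that the unitarity of the circuit suppresses overfitting in the way a ridge penalty does. Chen et al. [1] tested this idea on the hardware-efficient ansatz (HEA). They found that expressibility and generalization error both level off with depth, long before the depth of order $4^n/n$ predicted by counting parameters on $n$ qubits. They supported the observation with the depth-independent bound $(2n/d+1)^{2d}$ on the Vapnik–Chervonenkis (VC) dimension for $d$ features.

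An upper bound on capacity does not show that a deep circuit can be replaced by a small one, and this bound is $9^n$ when $d=n$. Three questions therefore remain. Why should expressibility saturate early? Are saturation and the absence of overfitting the same phenomenon? Is regularization by unitarity a quantum advantage, or can a classical method reproduce it?

### 1.2 Our Results

We answer these questions for real-valued predictions at accuracy $\varepsilon$, with no restriction on the input domain or its dimension. The trainable circuit is noiseless and may use clean spare qubits.

1. **The dataset size bounds the saturation point.** For a unitary encoding of size $s$, an ansatz with $N\,\mathrm{poly}(s,\log N,1/\varepsilon)$ angles reproduces every circuit on any $N$ inputs (Theorem 1). A quantum algorithm finds, in polynomial time, angles whose squared training error is nearly optimal over all depths (Corollary 2).
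2. **Saturation is equivalent to the absence of overfitting.** For unitary encodings, the saturation size of the entire hypothesis set and its sample complexity agree up to $\mathrm{poly}(s,1/\varepsilon)$ factors and constant-factor changes of accuracy (Theorem 3). Under a cryptographic assumption, unitarity of the encoding cannot be dropped (Proposition 6).
3. **Regularization by unitarity is a kernel norm constraint.** For every encoding, a ball of one explicit kernel approximates the hypothesis set and matches its sample complexity, up to $\mathrm{poly}(1/\varepsilon)$ factors and polynomial changes of accuracy (Theorem 4). For product encodings this gives a classical learner (Corollary 5).

### 1.3 Related Works

Caro and Datta [3] and Caro et al. [4] bound sample complexity by the number of trainable gates. The easy half of Theorem 3 is the covering argument of [4]. The other half is a converse, which bounds the number of useful gates by the sample complexity. Cheng et al. [5] and Banchi et al. [6] give depth-independent generalization bounds in terms of the dimension and of a Rényi mutual information. Gil-Fuster et al. [7] show that polynomial-size circuits fit arbitrary labels on states satisfying a distinguishability condition. Theorem 1 needs no such condition and preserves the norm bound on the observable.

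Our construction uses the Helstrom measurement [8]. General algorithms for this measurement and for the trace distance have costs that grow with the rank [9] or the dimension [10]. Such methods give polynomial bounds for $N$ pure states, but a single noisy product state can have rank $2^n$. He et al. [11] study the approximation of the trace distance between two product states. Here we need a cost that is nearly linear in the number of states and independent of rank. We combine exponentiation of states [12], random product formulas [13], Hadamard tests at doubling times [14], early stopping [15], and multiplicative weights [16]. The additional ingredient is a clipping estimate that is summable over all eigenvalue scales (Lemma 10).

Quantum models are linear in the density matrix [17], and kernel methods can replace them when the best quantum hypothesis has a small kernel norm [18, 19]. Theorem 4 derives such a norm bound from learnability alone. Our kernel is the overlap introduced by Nussbaum and Szkoła for hypothesis testing [20], and its representation by spectral projectors goes back to Connes [21]. The proof uses Li's test [22] and a collision estimate in the manner of Beigi and Gohari [23]. Related one-shot estimates appear in quantum soft covering [24].

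### 1.4 Organization

Section 2 defines the model and four complexity measures. Section 3 states and discusses the results, and Section 4 concludes. The appendices contain all proofs.

## 2 METHODS

Throughout, $0<\varepsilon\le1/2$, $\log$ has base two, and $C,c$ denote positive absolute constants. The operator, trace, and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$. Scalar functions of Hermitian matrices are defined spectrally, and $\mathrm{clip}_\ell(z)=\max(-\ell,\min(z,\ell))$.

### 2.1 Input Encoding

An *encoding* is a measurable map $x\mapsto\rho_x$ from a domain $X$ to $n$-qubit density matrices. It is *unitary of size* $s\ge n$ if

$$\rho_x=V_x(\tau_{x,1}\otimes\cdots\otimes\tau_{x,n})V_x^\dagger,$$

where each $\tau_{x,j}$ is a diagonal qubit state and $V_x$ has at most $s$ one- and two-qubit gates. The dependence on $x$ is arbitrary.

A *product encoding* has a product state $\rho_x$ for every $x$, so it is unitary of size $n$. The input layers of [1, 2] are product encodings, also after arbitrary single-qubit noise. Entangling feature maps applied to pure or independently noisy qubits are unitary encodings. Noise acting after the entangling gates is in general excluded.

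### 2.2 Circuit Ansatz

We use the HEA of [1],

$$W(\boldsymbol\theta)=U_{\rm loc}^{(L)}U_{\rm ent}\cdots U_{\rm loc}^{(1)}U_{\rm ent}U_{\rm loc}^{(0)}.$$

Each local layer applies $R_ZR_Y$ to every qubit, and $U_{\rm ent}$ applies CZ to every edge of a ring. The ring has even width $w\ge2n+2$. The input occupies sites $2,4,\dots,2n$, the other sites start in $|0\rangle$, and the prediction is $\langle Z_0\rangle$. The spare qubits are an addition to the model of [1]. Without them, a maximally mixed input would always give the prediction zero.

Let $\mathcal H_P$ be the set of functions computed by such ansatzes with $2w(L+1)\le P$ angles. By Lemma 7 below, the union of these sets is the unlimited-depth model

$$\mathcal H_\infty=\{x\mapsto\operatorname{tr}(O\rho_x):O=O^\dagger,\ \|O\|\le1\}.$$

### 2.3 A Kernel for Mixed States

Consider Hermitian matrix-valued functions on $(0,\infty)$ with inner product $\langle A,B\rangle=\int_0^\infty\operatorname{tr}(A(r)B(r))\,dr$. Define the feature map $\Phi_x(r)=\mathbf 1[\rho_x>r]$, so that $\rho_x=\int_0^\infty\Phi_x(r)\,dr$. If $\rho_x$ and $\rho_{x'}$ have eigenpairs $(\lambda_u,u)$ and $(\lambda'_v,v)$, the kernel is

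$$K(x,x')=\langle\Phi_x,\Phi_{x'}\rangle=\sum_{u,v}\min(\lambda_u,\lambda'_v)\,|\langle u|v\rangle|^2.\tag{1}$$

It satisfies $K(x,x)=1$, and for pure states it is the usual fidelity kernel.

### 2.4 Four Measures of Complexity

**Saturation size.** $P_{\rm sat}(\varepsilon)$ is the least $P$ such that every $f\in\mathcal H_\infty$ is within $\varepsilon$, uniformly on $X$, of a member of $\mathcal H_P$.

**Overfitting threshold.** For a label $y=\pm1$, one shot misclassifies $x$ with probability $(1-yf(x))/2$. For $N$ independent samples from a distribution $D$ on $X\times\{\pm1\}$, we therefore measure overfitting by

$$\Delta_D(N)=\mathbb E\sup_{f\in\mathcal H_\infty}\Big|\frac1N\sum_iy_if(x_i)-\mathbb E_D\,yf(x)\Big|=\mathbb E\Big\|\frac1N\sum_iy_i\rho_{x_i}-\mathbb E_D\,y\rho_x\Big\|_1.$$

$N_{\rm gen}(\varepsilon)$ is the least $N\ge1$ with $\Delta_D(N)\le\varepsilon$ for all $D$.

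**Learning threshold.** A learner receives $N$ independent pairs in which $x\sim\nu$ and $y=\pm1$ has mean $f(x)$. It outputs a function $h$. $N_{\rm learn}(\varepsilon)$ is the least $N\ge1$ for which some learner achieves $\mathbb E\|h-f\|_{L^2(\nu)}^2\le\varepsilon$ for all $\nu$ and all $f\in\mathcal H_\infty$. The learner knows the encoding and has unlimited classical and quantum computing power.

**Kernel norm.** $R(\varepsilon)$ is the least $R$ such that every $f\in\mathcal H_\infty$ is within $\varepsilon$, uniformly on $X$, of a function $\langle\mathbf w,\Phi_x\rangle$ with $\langle\mathbf w,\mathbf w\rangle\le R$.

## 3 RESULTS AND DISCUSSION

### 3.1 Saturation on a Dataset

**Theorem 1.** *Fix a unitary encoding of size $s$ and inputs $x_1,\dots,x_N$. For every $f\in\mathcal H_\infty$, there is an HEA of width at most $(n\log(2N)/\varepsilon)^C$ with at most*

$$N\big(s\log(2N)/\varepsilon\big)^C\tag{2}$$

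*angles whose prediction differs from $f(x_i)$ by at most $\varepsilon$ for every $i$.*

Apply the theorem to the union of a training set and a testing set. For any 1-Lipschitz loss, every pair of training and testing errors attainable at any depth is then attainable, within $\varepsilon$, at size (2). For polynomial-size datasets and encodings, the plateau thus begins at polynomial depth.

The main step is to measure the sign of $M=\sum_ic_i\rho_{x_i}$, whose eigenvalues can all be exponentially small. We examine the eigenvalue scales from largest to smallest. At scale $1/t$, we clip each summand of $tM$, which makes the evolution cheap to simulate. Clipping changes the operator by a large amount in norm but by a small amount in rank. Weighted by $1/t$, these rank errors have a small sum.

**Corollary 2.** *Suppose $V_{x_i}$, $\tau_{x_i,j}$, and labels $y_i\in[-1,1]$ are given for a unitary encoding of size $s$. A quantum algorithm running in time $\mathrm{poly}(N,s,1/\varepsilon)$ outputs an HEA of size (2) whose expected mean squared training error is within $\varepsilon$ of the minimum over $\mathcal H_\infty$.*

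### 3.2 Saturation and Overfitting

**Theorem 3.** *For every unitary encoding of size $s$,*

$$P_{\rm sat}(6\varepsilon)\le(s/\varepsilon)^C\,N_{\rm gen}(\varepsilon).\tag{3}$$

*For every encoding,*

$$N_{\rm gen}(5\varepsilon)\le C\varepsilon^{-2}P_{\rm sat}(\varepsilon)\log\frac{P_{\rm sat}(\varepsilon)}{\varepsilon}.\tag{4}$$

We always have $N_{\rm gen}(\varepsilon)\le\lceil2^n/\varepsilon^2\rceil$, because $\|A\|_1\le2^{n/2}\|A\|_2$. By (3), the logarithm in (4) is therefore $O(n+\log(s/\varepsilon))$ for unitary encodings. The two thresholds are linearly related up to $\mathrm{poly}(s,1/\varepsilon)$ factors, even when both are exponentially large.

Inequality (3) draws a computational conclusion from a statistical hypothesis. If polynomially many samples prevent overfitting for a polynomial-size unitary encoding, then every two-outcome measurement has a polynomial-size substitute that is accurate on the whole domain.

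### 3.3 Unitarity as a Kernel Norm Constraint

The argument of [2] observes that the Pauli coefficients of the observable form a unit vector. However, the Pauli feature vector of a pure state has squared length $2^n$, so this observation alone gives an exponential sample bound. The kernel (1) gives the correct one.

**Theorem 4.** *For every encoding,*

$$\max\{N_{\rm gen}(3\varepsilon),\,N_{\rm learn}(9\varepsilon)\}\le\lceil R(\varepsilon)/\varepsilon^2\rceil,\tag{5}$$

$$R(\varepsilon)\le\min\big\{8\varepsilon^{-2}N_{\rm gen}(\varepsilon^2/8),\ C\varepsilon^{-6}N_{\rm learn}(\varepsilon^4/128)\big\}.\tag{6}$$

Neither the number of qubits nor the ranks appear in these inequalities.

**Corollary 5.** *Consider a product encoding whose $n$ qubit states are supplied with each input. Let $N\ge R(\varepsilon)/\varepsilon^2$; by (6), $N\ge C\varepsilon^{-8}N_{\rm learn}(\varepsilon^4/128)$ suffices. Given $N$ samples from any distribution on $X\times[-1,1]$, a classical algorithm with $O(nN^3)$ arithmetic operations produces a randomized predictor $h$ satisfying*

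$$\mathbb E(h(x)-y)^2\le\min_{f\in\mathcal H_\infty}\mathbb E(f(x)-y)^2+10\varepsilon.$$

*Each prediction takes $O(nN^2)$ operations.*

For product encodings, regularization by unitarity alone therefore gives no superpolynomial advantage in distribution-free learning, up to the stated change of accuracy. The corollary also supplies a quantum-inspired classical regularizer of the kind asked about in [1]. It does not exclude advantages that come from restricting the circuit size.

**Table 1. Relations between the Measures**

| Encoding | Relation | Factor lost | Change of accuracy |
|---|---|---|---|
| Any | $N_{\rm gen}\approx N_{\rm learn}\approx R$ | $\mathrm{poly}(1/\varepsilon)$ | Polynomial |
| Unitary | $P_{\rm sat}\approx N_{\rm gen}$ | $\mathrm{poly}(s,1/\varepsilon)$ | Constant factor |
| Product | Classical learning time $\lesssim nN_{\rm learn}^3$ | $\mathrm{poly}(1/\varepsilon)$ | Polynomial |

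### 3.4 Sensitivity to the Assumptions

**Proposition 6.** *(a) For the input layer of [1] with $d=n$ and every $N\le2^n$, there are $N$ inputs on which approximating all of $\mathcal H_\infty$ within $1/2$ requires at least $cN/\log(2N)$ angles.*

*(b) Suppose there is a length-doubling pseudorandom generator secure against polynomial-size quantum circuits. Then there are encodings, prepared by polynomial-size circuits that discard qubits, for which $N_{\rm gen}(\varepsilon)\le\lceil2/\varepsilon^2\rceil$ while $P_{\rm sat}(1/2)$ is superpolynomial in $n$.*

Part (a) shows that the exponent of $N$ in Theorem 1 is optimal. Part (b) shows that efficient preparation of the inputs is not enough for Theorems 1 and 3.

## 4 CONCLUSIONS

For unitary encodings, the saturation of expressibility and the disappearance of overfitting are governed by one quantity, within the losses listed in Table 1. That quantity is also a kernel norm, and for product encodings the corresponding kernel method is classical.

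The common value need not be small, as Proposition 6(a) shows. The results concern predictions at positive accuracy, so they do not cover sign classifiers with vanishing margin. They also do not describe gradient descent, and their polynomial overheads are too large to predict critical depths in few-qubit experiments. Reducing these overheads and removing the spare qubits are natural next steps.

## A APPENDICES

### A.1 Circuit Constructions

A *circuit* consists of arbitrary one- and two-qubit gates on the input and on clean qubits. Its output is the $Z$ expectation of one designated clean qubit. We use standard gate decompositions and reversible arithmetic [25].

**Lemma 7.** *The output of a circuit with $G$ gates on $q$ qubits is computed exactly by an HEA of width $2q$ with $O(q^2G)$ angles.*

*Proof.* Put the circuit qubits on the even sites, with the readout at site 0. Use the first local layer to put each odd site in the $+1$ eigenstate of $Y$. We have $U_{\rm ent}^2=I$ and

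$$U_{\rm ent}\,e^{-i\theta Y_k/2}\,U_{\rm ent}=e^{-i\theta Z_{k-1}Y_kZ_{k+1}/2}.$$

For odd $k$, this leaves site $k$ unchanged and applies a $ZZ$ rotation to its neighbors. Two layers therefore implement an $R_Y$, an $R_Z$, or a nearest-neighbor $ZZ$ rotation on the circuit qubits. Every nearest-neighbor gate is a product of $O(1)$ of these, up to phase. A distant gate needs $O(q)$ swaps. ∎

The next lemma is the only circuit construction that uses unitarity of the encoding.

**Lemma 8.** *Let $\rho$ come from a unitary encoding of size $s$, and let $a\ge0$, $|\theta|\le1$, and $0<\delta<1$. The controlled version of $\exp(i\theta\min(a\rho,1))$ can be implemented within operator norm $\delta$ by $2s+O(nb^2)$ gates, where $b=O(\log(2n(1+a)/\delta))$. The $O(nb^2)$ work qubits are returned exactly to $|0\rangle$.*

*Proof.* Apply $V^\dagger$. The eigenvalue belonging to the basis string $z$ is $\lambda_z=\prod_j\langle z_j|\tau_j|z_j\rangle$. Compute $\min(a\lambda_z,1)$ within $\delta$ reversibly, using $n$ multiplications of $b$-bit numbers and a comparison. Apply controlled phases to the bits of the result, uncompute, and apply $V$. ∎

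**Lemma 9.** *Let $X_0\subseteq X$ be finite. Suppose that for every distribution $D$ on $X_0\times\{\pm1\}$, some circuit with $G$ gates on $q$ qubits has an output $g$ with*

$$\mathbb E_D\,yg(x)\ge\|\mathbb E_D\,y\rho_x\|_1-\eta.$$

*Then every $f\in\mathcal H_\infty$ is within $\eta+\varepsilon$ on $X_0$ of a circuit with $O(J(G+\log J))$ gates on $q+O(\log J)$ qubits, where $J=O(\varepsilon^{-2}\log(2|X_0|))$.*

*Proof.* We use multiplicative weights [16] with $\beta=\varepsilon/4$. In round $j$, give $(x,y)$ the weight $\exp(\beta y\sum_{i<j}(f-g_i)(x))$. Normalize these weights to a distribution $D_j$, and let $g_j$ be the output provided for $D_j$.

The variable $y(f-g_j)(x)$ lies in $[-2,2]$ and has mean at most $\eta$ under $D_j$. By Hoeffding's lemma, the total weight grows by a factor of at most $e^{\beta\eta+2\beta^2}$. Hence the average $\bar g$ of $g_1,\dots,g_J$ satisfies

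$$\max_{X_0}|f-\bar g|\le\eta+2\beta+\frac{\ln(2|X_0|)}{\beta J}\le\eta+\varepsilon$$

when $J\ge8\varepsilon^{-2}\ln(2|X_0|)$.

Take $J$ to be a power of two and prepare a uniform index register. For each $j$, compute a flag for that index, run circuit $j$ controlled on the flag, and uncompute the flag. The circuits share their work qubits, and the output is $\bar g$. ∎

### A.2 Optimal Measurement at Nearly Linear Cost

Let $M=\sum_{j=1}^NM_j$, where the $M_j$ are Hermitian and $\sum_j\|M_j\|_1\le1$. Fix an integer $\ell\ge1$. For $t>0$, define

$$B_j=\mathrm{clip}_\ell(tM_j),\qquad\Pi_t=\mathbf 1[\,t|M|\le1\,].$$

Let $\tilde U_t$ be a product of $N\ell^2$ factors $\exp(iB_j/\ell^2)$, with the indices $j$ chosen independently and uniformly.

**Lemma 10.** *With $t$ ranging over $1,2,4,\dots$,*

$$\sum_t\frac1t\,\mathbb E\big\|(\tilde U_t-e^{itM})\Pi_t\big\|_2^2\le\frac{176}{\ell}.$$

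*Proof.* Let $\mu$ range over the eigenvalues of all the $M_j$, with multiplicity. Fix $t$, put $B=\sum_jB_j$, and set

$$\kappa_t=\ell^{-2}\sum_j\|B_j\|_2^2=\sum_\mu\min(t^2\mu^2/\ell^2,1).$$

*The random product.* Write $A_j=B_j/\ell^2$, $\bar A=N^{-1}\sum_jA_j$, and $\bar U=N^{-1}\sum_je^{iA_j}$. From $|e^{iz}-1-iz|\le z^2/2$ and convexity,

$$\|e^{i\bar A}-\bar U\|_1\le\frac12\|\bar A\|_2^2+\frac1{2N}\sum_j\|A_j\|_2^2\le\frac{\kappa_t}{N\ell^2}.$$

Both matrices on the left are contractions. Their $N\ell^2$-th powers are $e^{iB}$ and $\mathbb E\tilde U_t$, so telescoping gives $\|e^{iB}-\mathbb E\tilde U_t\|_1\le\kappa_t$. Since $\tilde U_t$ is unitary,

$$\mathbb E\|\tilde U_t-e^{iB}\|_2^2=2\operatorname{Re}\operatorname{tr}\big[e^{-iB}(e^{iB}-\mathbb E\tilde U_t)\big]\le2\kappa_t.\tag{7}$$

*The clipping.* The rank of $tM-B$ is at most the number of $\mu$ with $t|\mu|>\ell$, which is at most $\kappa_t$. By the resolvent identity, the same rank bound holds for

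$$Y=(tM-i)^{-1}-(B-i)^{-1}.$$

For real $z$ we have $|(z-i)^{-1}-i/2|=1/2$. Thus $\|Y\|\le1$ and $\|Y\|_2^2\le\kappa_t$.

For real $a,b$ with $|a|\le1$, put $z=|a-b|$. Then $(1+a^2)(1+b^2)\le2+2(1+z)^2$. Treating $z\le2$ and $z>2$ separately gives

$$|e^{ib}-e^{ia}|^2\le\min(z^2,4)\le\frac{20z^2}{(1+a^2)(1+b^2)}=20\Big|\frac1{a-i}-\frac1{b-i}\Big|^2.$$

Multiply by $|\langle v|u\rangle|^2$ and sum over the eigenpairs $(a,u)$ of $tM$ with $|a|\le1$ and all eigenpairs $(b,v)$ of $B$. This yields

$$\|(e^{iB}-e^{itM})\Pi_t\|_2^2\le20\|Y\|_2^2\le20\kappa_t.\tag{8}$$

*The sum over scales.* By (7) and (8), the expectation in the lemma is at most $44\kappa_t$. For $z\ge0$, two geometric series give $\sum_tt^{-1}\min(t^2z^2,1)\le4z$. Apply this with $z=|\mu|/\ell$ and use $\sum_\mu|\mu|\le1$. ∎

**Lemma 11.** *Let $\rho_1,\dots,\rho_N$ come from a unitary encoding of size $s$, and let $M=\sum_jc_j\rho_j$ with real $c_j$ and $\sum_j|c_j|\le1$. There is a random circuit whose observable $O$ satisfies*

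$$\mathbb E\operatorname{tr}(OM)\ge\|M\|_1-\varepsilon.$$

*It has at most $N(s\log(2N)/\varepsilon)^C$ gates and $(n\log(2N)/\varepsilon)^C$ qubits. It can be sampled classically in polynomial time from the descriptions of the $\rho_j$ and $c_j$.*

*Proof.* Take $M_j=c_j\rho_j$ and

$$T=n+\lceil\log(4/\varepsilon)\rceil,\qquad m=\Big\lceil40\ln\frac{4(2T+5)}{\varepsilon}\Big\rceil,\qquad\ell=\lceil(108m/\varepsilon)^2\rceil,\qquad\delta=e^{-m/40}.$$

*The procedure.* A Hadamard test of a unitary $U$ has outcomes $\pm1$ and Kraus operators $(I\mp iU)/2$. On an eigenvector with eigenvalue $e^{i\theta}$, its mean outcome is $\sin\theta$.

In rounds $t=1,2,4,\dots,2^T$, perform $m$ tests of $\tilde U_t$. If the average outcome of a round has absolute value at least $1/4$, stop and output its sign. If no round stops, output $+1$.

*The ideal procedure.* Replace $\tilde U_t$ by $e^{itM}$, and consider an eigenvector of $M$ with eigenvalue $\lambda$. The outcomes are then independent. Call the round with $1/2<t|\lambda|\le1$ *critical*. It exists if $|\lambda|>2^{-T-1}$. For the analysis, *abandon* a run that has not stopped by the end of its critical round.

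Up to and including that round, $\sin(t\lambda)$ has the sign of $\lambda$. By Hoeffding's inequality, each such round outputs the wrong sign with probability at most $e^{-m/32}\le\delta$. In the critical round, $|\sin(t\lambda)|>0.479$, so the run is abandoned with probability at most $e^{-m(0.229)^2/2}\le\delta$.

The eigenvalues without a critical round have total absolute value at most $2^{n-T-1}$. Counting abandoned runs as output zero, we obtain

$$\sum_\lambda\lambda\,\mathbb E[\text{output}\mid\lambda]\ge\|M\|_1-2(T+2)\delta-2^{n-T}.\tag{9}$$

*Comparison.* Fix the random products. Let $\mathcal T_k$ and $\tilde{\mathcal T}_k$ be the ideal and actual channels of the $k$-th test. They act on the system and on a classical record of outcomes, and do nothing on stopped records.

Let $p_{k,\omega}(\lambda)$ be the ideal probability that, after $k$ tests, the record is $\omega$ and the run has not been abandoned. Define the Hermitian operators

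$$\Omega_k=\sum_\omega|\omega\rangle\langle\omega|\otimes M\,p_{k,\omega}(M).$$

Then $\Omega_0=M$, and the bound on abandonment gives $\sum_k\|\mathcal T_k(\Omega_{k-1})-\Omega_k\|_1\le\delta$. Channels contract the trace norm of Hermitian operators. Hence the result of applying all the actual channels to $M$ differs from the last $\Omega_k$, in trace norm, by at most

$$\delta+\sum_k\|(\tilde{\mathcal T}_k-\mathcal T_k)(\Omega_{k-1})\|_1.\tag{10}$$

Suppose test $k$ belongs to round $t$. A test is an isometry followed by dephasing of its outcome. The two isometries differ by $\tilde U_t-e^{itM}$ tensored with a vector of length $1/\sqrt2$. On a Hermitian operator $H$, the two tests therefore differ by at most $\sqrt2\|(\tilde U_t-e^{itM})H\|_1$.

For a record $\omega$ that has not stopped, $p_\omega=p_{k-1,\omega}(M)$ is supported in the range of $\Pi_t$, because larger eigenvalues have passed their critical round. These operators commute with $M$ and sum to at most $\Pi_t$. By the Hölder and Cauchy–Schwarz inequalities, the $k$-th term of (10) is at most

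$$\sqrt2\sum_\omega\|(\tilde U_t-e^{itM})p_\omega^{1/2}\|_2\,\|p_\omega^{1/2}M\|_2\le\sqrt2\,\|(\tilde U_t-e^{itM})\Pi_t\|_2\,\|M\Pi_t\|_2.$$

Moreover,

$$\sum_tt\|M\Pi_t\|_2^2=\sum_{\lambda\ne0}\lambda^2\sum_{t\le1/|\lambda|}t\le2\|M\|_1\le2.$$

Each round has $m$ tests. Cauchy–Schwarz over $t$ and Lemma 10 bound the expectation of (10) by $\delta+2m\sqrt{176/\ell}$. Together with (9), the expected deficit from $\|M\|_1$ is at most

$$2^{n-T}+(2T+5)\delta+27m/\sqrt\ell\le3\varepsilon/4.$$

*Cost.* Tests after the stopping round cannot affect the output. The circuit may therefore run all tests, keep their outcomes in $m(T+1)$ qubits, and compute the output reversibly at the end. It uses $Q=(T+1)mN\ell^2$ controlled factors

$$\exp(iB_j/\ell^2)=\exp\Big(i\,\frac{\operatorname{sgn}c_j}{\ell}\min\Big(\frac{t|c_j|}{\ell}\rho_j,\,1\Big)\Big).$$

Implement each by Lemma 8 with error $\varepsilon/(8Q)$, reusing the work qubits. This needs $b=O(n+\log(2N/\varepsilon))$ and changes the observable by at most $\varepsilon/4$. The stated bounds follow. ∎

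In particular, some realization of the circuit has deficit at most $\varepsilon$.

### A.3 Saturation Bounds

**Proof of Theorem 1.** For a distribution $D$ on $\{x_1,\dots,x_N\}\times\{\pm1\}$, the operator $\mathbb E_D\,y\rho_x$ has the form required by Lemma 11. Apply Lemmas 11 and 9, each with accuracy $\varepsilon/2$, and then Lemma 7. ∎

**Proof of Corollary 2.** We use the Frank–Wolfe iteration. Let $\mathcal L$ be the mean squared training error, and let $f^*$ minimize it over $\mathcal H_\infty$. Put $f_0=0$, and let $f_j$ be the average of the circuit outputs $g_1,\dots,g_j$.

Estimate each $f_j(x_i)$ by $\tilde f_j(x_i)\in[-1,1]$ using $\lceil\varepsilon^{-2}\rceil$ shots, so that the mean absolute error is at most $\varepsilon$. Draw $g_{j+1}$ from Lemma 11 with $c_i=(y_i-\tilde f_j(x_i))/(2N)$. Then

$$\mathbb E\,\frac2N\sum_i(f_j(x_i)-y_i)\big(g_{j+1}(x_i)-f^*(x_i)\big)\le4\varepsilon+4\varepsilon,$$

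where the first term comes from Lemma 11 and the second from the estimates.

Put $e_j=\mathbb E\mathcal L(f_j)-\mathcal L(f^*)$ and $\gamma=1/(j+1)$. Expanding the square and using convexity gives $e_{j+1}\le(1-\gamma)e_j+8\gamma\varepsilon+4\gamma^2$. Multiplying by $j+1$ and summing yields $e_J\le8\varepsilon+4(1+\ln J)/J$.

This is at most $12\varepsilon$ for a power of two $J=O(\varepsilon^{-2})$. Implement the average as in Lemma 9, apply Lemma 7, and rescale $\varepsilon$. ∎

**Proof of Theorem 3.** For (3), discretize the gates and the diagonal qubit states at precision $c\varepsilon/s$, and enumerate the gate positions. This covers all states of the encoding by $\exp(O(s\log(s/\varepsilon)))$ trace-norm balls of radius $\varepsilon/2$. Choose one input from each occupied ball to form $X_0$. Every $\rho_x$ is then within $\varepsilon$ of some $\rho_{x'}$ with $x'\in X_0$.

Let $N=N_{\rm gen}(\varepsilon)$, let $D$ be a distribution on $X_0\times\{\pm1\}$, and put $M_D=\mathbb E_D\,y\rho_x$. Some sample of size $N$ gives an operator $\hat M=N^{-1}\sum_iy_i\rho_{x_i}$ with $\|\hat M-M_D\|_1\le\varepsilon$. Lemma 11, applied to $\hat M$, provides a circuit with

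$$\operatorname{tr}(OM_D)\ge\operatorname{tr}(O\hat M)-\varepsilon\ge\|M_D\|_1-3\varepsilon.$$

Lemma 9 now approximates any $f\in\mathcal H_\infty$ within $4\varepsilon$ on $X_0$. Both functions are 1-Lipschitz in the trace norm of the state, so the error on $X$ is at most $6\varepsilon$. Since $\log N=O(n+\log(1/\varepsilon))$, Lemma 7 gives (3).

For (4), note that the prediction is 1-Lipschitz and $2\pi$-periodic in each angle. There are at most $P^2$ choices of width and depth. Hence $\mathcal H_P$ has a uniform $\varepsilon$-net of size at most

$$\mathcal N=P^2(4P/\varepsilon)^P.\tag{11}$$

For $P=P_{\rm sat}(\varepsilon)$, this is a $2\varepsilon$-net of $\mathcal H_\infty$. Hoeffding's maximal inequality gives $\Delta_D(N)\le4\varepsilon+\sqrt{2\ln(2\mathcal N)/N}$, which proves (4). ∎

**Proof of Proposition 6.** (a) The input layer $R_Z(\cos^{-1}x^2)R_Y(\sin^{-1}x)$ encodes $x=\pm1$ as $|\pm\rangle$. Any $N$ points of $\{\pm1\}^n$ thus have orthogonal states, and $\mathcal H_\infty$ realizes all $2^N$ sign vectors on them. Approximants of distinct sign vectors are at distance at least 1. Equation (11) with $\varepsilon=1/3$ gives $2^N\le P^2(12P)^P$.

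(b) Let $G:\{0,1\}^k\to\{0,1\}^{2k}$ be the generator, and let $X=\{+,-\}$. Take $\rho_+=2^{-k}\sum_z|G(z)\rangle\langle G(z)|$ and $\rho_-=4^{-k}I$. With only two inputs, a variance bound on the two coefficients gives $\Delta_D(N)\le\sqrt{2/N}$.

The observable that is $+1$ on the image of $G$ and $-1$ elsewhere has $f(+)=1$ and $f(-)\le-1+2^{1-k}$. For $k\ge2$, any circuit approximating $f$ within $1/2$ distinguishes the generator from uniform with constant advantage. ∎

### A.4 Kernel Bounds

For inputs $x_1,\dots,x_N$, put $S=\sum_i\rho_{x_i}$ and $F_i=S^{-1/2}\rho_{x_i}S^{-1/2}$, with inverses taken on the support of $S$. The $F_i$ form the pretty good measurement on that support. The matrix $\Gamma_{ij}=\operatorname{tr}(F_i\rho_{x_j})$ is symmetric and stochastic, so $\|\Gamma\|\le1$. For $b\in\{\pm1\}^N$, the observable $O_b=\sum_ib_iF_i$ has norm at most one.

Let $p(N)$ be the supremum of $\mathbb E\operatorname{tr}\Gamma/N$ over finitely supported distributions $\nu$, with the $x_i$ drawn independently from $\nu$. It measures how well the model can memorize a sample.

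**Lemma 12.** *If $p(N)\le p$ with $p>0$, then $R(\sqrt{8p})\le N/p$.*

*Proof.* Fix a finitely supported $\nu$. Put $k=N/p$, and let $\sigma=\mathbb E_\nu\rho_x$ have eigenpairs $(\sigma_v,v)$. For $\rho_x$ with eigenpairs $(\lambda_u,u)$, define

$$e_x=\sum_{u,v:\ k\sigma_v\le\lambda_u}\lambda_u|\langle u|v\rangle|^2.$$

*Step 1: Li's test [22].* Let $A_x$ project onto the span of the vectors $\xi_u=\mathbf 1[k\sigma\le\lambda_u]\,u$. Since $\langle u|A_x|u\rangle\ge\|\xi_u\|^2$, we have $\operatorname{tr}(A_x\rho_x)\ge e_x$.

Orthonormalize the $\xi_u$ in increasing order of $\lambda_u$. The vector produced at step $u$, if any, lies in the range of $\mathbf 1[k\sigma\le\lambda_u]$, because these ranges are nested. Hence $\operatorname{tr}(A_x\sigma)\le\sum_u\lambda_u/k=1/k$.

*Step 2: the average of $e_x$ is small.* For a projector $A$, apply Cauchy–Schwarz to $S^{1/4}AS^{1/4}$ and $S^{-1/4}\rho_{x_1}S^{-1/4}$:

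$$\big(\operatorname{tr}A\rho_{x_1}\big)^2\le\Gamma_{11}\operatorname{tr}(AS^{1/2}AS^{1/2})\le\Gamma_{11}\operatorname{tr}(AS).$$

Take $A=A_{x_1}$ and put $a=\mathbb E_\nu\operatorname{tr}(A_x\rho_x)$. Independence gives $\mathbb E\operatorname{tr}(A_{x_1}S)\le a+N/k=a+p$, and symmetry gives $\mathbb E\Gamma_{11}\le p$. Taking square roots and averaging, Cauchy–Schwarz yields $a^2\le p(a+p)$. Therefore $\mathbb E_\nu e_x\le a\le2p$.

*Step 3: truncation of the observable.* Let $f(x)=\operatorname{tr}(O\rho_x)$ with $\|O\|\le1$. Set $Q_r=\mathbf 1[k\sigma>r]$ and $\mathbf w(r)=Q_rOQ_r$. Then $\langle\mathbf w,\mathbf w\rangle\le\int_0^\infty\operatorname{tr}Q_r\,dr=k$.

Using $O-Q_rOQ_r=(I-Q_r)O+Q_rO(I-Q_r)$ and the fact that $\Phi_x(r)$ is a projector,

$$|f(x)-\langle\mathbf w,\Phi_x\rangle|\le2\int_0^\infty\|\Phi_x(r)\|_2\,\|(I-Q_r)\Phi_x(r)\|_2\,dr.$$

The square of the first factor integrates to one. The square of the second integrates to

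$$\sum_{u,v}\max(\lambda_u-k\sigma_v,0)\,|\langle u|v\rangle|^2\le e_x.$$

It follows that $\mathbb E_\nu(f(x)-\langle\mathbf w,\Phi_x\rangle)^2\le4\,\mathbb E_\nu e_x\le8p$.

*Step 4: uniform approximation.* The ball $\langle\mathbf w,\mathbf w\rangle\le k$ is convex and weakly compact. On a finite set $X_0$, the mean squared error is linear in $\nu$, and it is convex and weakly continuous in $\mathbf w$. The minimax theorem gives one $\mathbf w$ in the ball with error at most $\sqrt{8p}$ at every point of $X_0$. The finite intersection property extends this to $X$. ∎

**Proof of (6).** Put $p=\varepsilon^2/8$.

First, attach independent uniform labels to inputs drawn from $\nu$. The population correlation is zero. The observable $O_y$ built from the sample labels has expected empirical correlation $\mathbb E\operatorname{tr}\Gamma/N$. Thus $p(N)\le\sup_D\Delta_D(N)$, and Lemma 12 with $N=N_{\rm gen}(p)$ gives the first bound.

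Next, put $\alpha=p^2/2=\varepsilon^4/128$, $N_0=N_{\rm learn}(\alpha)$, and $N=\lceil2N_0/\alpha\rceil$. Fix any list $x_1,\dots,x_N$. Run the learner with inputs uniform on this list and with the target observable $O_b$, where $b$ is uniformly random. The target values on the list form the vector $\Gamma b$.

The learner's inputs are independent of $b$, and it sees $N_0$ label bits. Its data therefore have mutual information at most $N_0\ln2$ with $b$. Let $\bar b$ be the conditional mean of $b$ given the data. Pinsker's inequality and the independence of the $b_i$ give

$$\mathbb E|\bar b|^2\le2\sum_iI(b_i;\text{data})\le2I(b;\text{data})\le2N_0.$$

The conditional mean minimizes squared error, so the learner's guarantee implies

$$\alpha N\ge\mathbb E|\Gamma b-\Gamma\bar b|^2=\operatorname{tr}\Gamma^2-\mathbb E|\Gamma\bar b|^2\ge\frac{(\operatorname{tr}\Gamma)^2}{N}-2N_0.$$

Hence $\operatorname{tr}\Gamma/N\le\sqrt{2\alpha}=p$ for every list. Lemma 12 gives the second bound. ∎

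**Proof of (5) and Corollary 5.** Let $R=R(\varepsilon)$ and $N\ge R/\varepsilon^2$. The vectors $y\Phi_x$ have unit length, so their empirical mean has mean squared deviation at most $1/N$. Replacing each $f$ by its kernel approximation gives $\Delta_D(N)\le2\varepsilon+\sqrt{R/N}\le3\varepsilon$.

For learning, we use online gradient descent [26]. Start from $\mathbf w_1=0$. At step $i$, let $\tilde z_i$ be an estimate of $z_i=\langle\mathbf w_i,\Phi_{x_i}\rangle$, and set

$$h_i=\mathrm{clip}_1(\tilde z_i),\qquad a_i=y_i-h_i,\qquad\mathbf w_{i+1}=\mathbf w_i+\varepsilon a_i\Phi_{x_i}.$$

Fix $f\in\mathcal H_\infty$ and its approximating vector $\mathbf w$. Expanding the squared distance from $\mathbf w_{i+1}$ to $\mathbf w$ and summing, with $|a_i|\le2$, gives

$$\sum_i2a_i\big(\langle\mathbf w,\Phi_{x_i}\rangle-z_i\big)\le R/\varepsilon+4\varepsilon N\le5\varepsilon N.$$

Because $|y_i|\le1$, clipping gives $a_i(\tilde z_i-h_i)\le0$. Therefore

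$$(y_i-h_i)^2-(y_i-f(x_i))^2\le2a_i(f(x_i)-h_i)\le2a_i\big(\langle\mathbf w,\Phi_{x_i}\rangle-z_i\big)+4\varepsilon+4|\tilde z_i-z_i|.$$

Output the prediction rule of a uniformly random step. Each rule depends only on earlier examples, so the expected excess squared loss is at most $9\varepsilon+4\max_i\mathbb E|\tilde z_i-z_i|$. When the labels have mean $f(x)$, this excess equals $\mathbb E\|h-f\|_{L^2(\nu)}^2$. Exact kernel values then complete the proof of (5).

For a product encoding, draw $(u,v)$ with probability $\lambda_u|\langle u|v\rangle|^2$, using product eigenbases. This distribution factors over the qubits. By (1), $\min(1,\lambda'_v/\lambda_u)$ is an unbiased $[0,1]$-valued estimate of $K(x,x')$, and it costs $O(n)$ operations.

Average $16N$ independent estimates for each kernel value in $z_i=\varepsilon\sum_{j<i}a_jK(x_j,x_i)$. The conditional variance of $\tilde z_i$ is at most $\varepsilon^2/16$, so the excess loss is at most $10\varepsilon$. Each prediction costs $O(nN^2)$ operations, and training makes $N$ predictions. ∎
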